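# An exactly maximin Bayes factor for high dimensional MANOVA using principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections allow several Gaussian mean vectors to be compared when the dimension $p$ exceeds the sample size $n$ and the covariance matrix is arbitrary. We find the best power that any test can guarantee in this problem, under the prior used by projection Bayes factors, for every $n$, $p$ and number of groups. It is attained by a product of projection Bayes factors over all dimensions. Our main result is that replacing the random directions by sample principal components leaves the null law of this product unchanged and increases it stochastically under the alternative, for every covariance matrix. The resulting test is non-randomized, rotation invariant, of exact size and exactly maximin. In the worst case, $p\ge n-2$ dependent features carry the information of exactly $n/3$ independent ones, while an ensemble of projections of one dimension guarantees at most about $n/4$. We also give a necessary and sufficient condition for a uniformly consistent Bayes factor to exist. For a spherical covariance and $p\gg n$, the maximin test has efficiency $0.9967$ relative to the best test that knows the covariance.

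## 1. Introduction

Comparing the mean vectors of $G$ groups becomes difficult once the dimension $p$ reaches the total sample size $n$. For two groups the classical statistic is Hotelling's
$$T^2=\frac{n_1n_2}{n}(\bar X_1-\bar X_2)^\top S^{-1}(\bar X_1-\bar X_2),$$
and the pooled covariance matrix $S$ is then singular. Three remedies are common. The first drops $S^{-1}$ [1, 4]. The second shrinks $S$ [14, 18]. The third projects the data on $m<n$ random directions [15] and combines many such projections [20, 21].

In MANOVA the hypothesis is
$$H_0:\ \mu_1=\cdots=\mu_G,$$
with a common unknown covariance $\Sigma$. Zoh and Xie [23], extending [22], test it with an ensemble of projection Bayes factors. Their aim is a powerful and consistent Bayes factor test that assumes nothing about $\Sigma$. Three matters remain open:

- The dimension $m\approx n/2$ is optimized only among projection tests.
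- With the recommended prior, the log Bayes factor stays bounded in probability under $H_0$.
- The ensemble is calibrated at $\Sigma=I$, although Srivastava [19] has shown that the null law of a projection ensemble can depend on $\Sigma$.

The optimality results for shrinkage tests [14, 18] are asymptotic, restrict the spectrum of $\Sigma$, and compare tests within a given class. We know of no test with nontrivial finite-sample optimality when $p>n$ and $\Sigma$ is arbitrary. This paper gives one in closed form and uses it to address all three matters.

Several ingredients are classical. Reduction by the triangular group is due to Stein; see [9, 13], and [17] for Bayes factors with more observations than variables. Hoff [11] showed that full linear invariance leaves only trivial tests of a row covariance when $p\ge n$. The density in Theorem 1 is the Poisson kernel of [8]. Läuter, Glimm and Kropf [12] showed that principal components of the total scatter give exact null distributions. In covariance estimation, moving triangular weights to the eigenbasis goes back to Stein and to Dey and Srinivasan [7]. Our main new step is the comparison under the alternative in Theorem 2.

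Section 2 defines the tests and Section 3 proves their properties. Section 4 evaluates the results for the designs of [23], and Section 5 concludes.

## 2. Bayes factor-based tests

Group $g$ contains $n_g$ independent $N_p(\mu_g,\Sigma)$ observations, where $\Sigma$ is positive definite and $n>G\ge2$. Put
$$d=n-1,\qquad q=G-1,\qquad k=\min(p,d-1).$$
Let $X$ be the $n\times p$ data matrix. Let $Y=C^\top X$, where the $d$ columns of $C$ are orthonormal and orthogonal to $\mathbf 1_n$. The total and between-group scatter matrices are $S_T=Y^\top Y$ and $S_B=Y^\top PY$, where $P$ is the rank-$q$ projection of $\mathbb R^d$ on the group contrasts.

Under the alternative, $\mu_g=\mu+b_g$, with $\mu$ unknown and $(b_g)$ centered Gaussian with $\operatorname{Cov}(b_g,b_l)=\Omega_{gl}\Sigma$. Integrating out the $b_g$ gives
$$Y\overset{d}{=}A^{1/2}Z\Sigma^{1/2},\tag{1}$$
where $Z$ is a $d\times p$ standard Gaussian matrix. Here $A-I_d$ is positive semidefinite of rank at most $q$ and is determined by $\Omega$. The null hypothesis is $A=I_d$.

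The main example is the $g$-prior $\Omega=\eta\operatorname{diag}(1/n_g)$, for which
$$A=I_d+\eta P=e^{sP},\qquad s=\log(1+\eta).\tag{2}$$
It gives $\mu_i-\mu_j\sim N_p\{0,\eta(n_i^{-1}+n_j^{-1})\Sigma\}$, which are the pairwise priors recommended in [23].

Throughout, *power* means the rejection probability averaged over the prior on the means, with $(\mu,\Sigma)$ fixed. A test has *level* $\alpha\in(0,1)$ if its null rejection probability is at most $\alpha$ for all $(\mu,\Sigma)$. Its *guaranteed power* is the infimum of its power over $(\mu,\Sigma)$. It is *maximin* if no level-$\alpha$ test, randomized or not, has larger guaranteed power.

### 2.1. Bayes factor based on one projection ($BF_m$)

For an $m$-dimensional subspace $V\subset\mathbb R^d$ with orthonormal basis $H$, define
$$D_A(V)=\det(H^\top A^{-1}H),\qquad BF_m(V)=|A|^{-m/2}D_A(V)^{-d/2}.$$
Let $\Phi$ be a $p\times m$ matrix of rank $m\le k$. Under (1), the column space $V=\operatorname{col}(Y\Phi)$ has density $BF_m$ with respect to the uniform law [5]. Under (2),
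$$D_A(V)=\frac{\det\{\Phi^\top(S_T-\theta S_B)\Phi\}}{\det(\Phi^\top S_T\Phi)},\qquad \theta=\frac{\eta}{1+\eta}.$$
For $G=2$, $BF_m$ is the Bayes factor of [22].

Every affine invariant statistic of the projected data is a function of $V$. This includes the pooled and paired statistics of [23]. We write $\beta_m$ for the power of the most powerful level-$\alpha$ test based on $V$.

### 2.2. Bayes factor based on nested projections ($BF^{NE}$)

A *flag* $\mathcal V=(V_1\subset\cdots\subset V_k)$ is a chain of subspaces of $\mathbb R^d$ with $\dim V_m=m$. The flag of a matrix consists of the spans of its first $1,\dots,k$ columns. Put $a_m=1$ for $m<k$ and $a_k=(d-k+1)/2$. Since $\sum_m ma_m=kd/2$, we may define
$$BF(\mathcal V)=\prod_{m=1}^kBF_m(V_m)^{2a_m/d}=|A|^{-k/2}\prod_{m=1}^kD_A(V_m)^{-a_m}.\tag{3}$$
When $p\ge n-2$, this is simply $\prod_{m=1}^{n-2}BF_m^{2/(n-1)}$.

We write $BF^{NE}$ for (3) evaluated at the flag of $Y\Phi$, where $\Phi$ is any $p\times k$ matrix of rank $k$ chosen independently of the data.

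### 2.3. Bayes factor based on principal components ($BF^{PC}$)

Now take the columns of $\Phi$ to be the leading $k$ eigenvectors of $S_T$, in decreasing order of eigenvalue. Then $V_m$ is spanned by the leading unit eigenvectors $h_1,\dots,h_m$ of $YY^\top$, whose nonzero eigenvalues are almost surely distinct. We call this the *principal flag* and write $BF^{PC}$ for the corresponding value of (3).

Let $u_i\in\mathbb R^q$ hold the coordinates of $Ph_i$ in an orthonormal basis of the contrasts. For the $g$-prior and $p\ge n-2$,
$$BF^{PC}=(1+\eta)^{-q(n-2)/2}\prod_{m=1}^{n-2}\det\Big(I_q-\theta\sum_{i\le m}u_iu_i^\top\Big)^{-1}.\tag{4}$$

### 2.4. Choice of the threshold

Both tests reject when the Bayes factor exceeds $\gamma_\alpha$, the upper $\alpha$ quantile of $BF(\mathcal V)$ for a uniform flag. If $A\ne I_d$, then (3) is a nonconstant real analytic function on a connected manifold, so its law has no atoms. For (4), the threshold depends only on $n$, $G$, $\eta$ and $\alpha$.

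## 3. Theoretical justifications

### 3.1. The maximin power

In the first theorem we allow a prior $\pi$ on $A$. This covers mixtures of $g$-priors, and priors that select one pairwise contrast at random. Let $BF_\pi$ be the $\pi$-average of (3).

**Theorem 1.** *The following hold for all $n>G\ge2$ and $p\ge1$.*

1. *Under (1), the flag of $Y\Phi$ in Section 2.2 has density (3) with respect to the uniform law, whatever $\Sigma$ and $\Phi$ are.*
2. *The level-$\alpha$ Neyman–Pearson test based on $BF^{NE}_\pi$ has a power $\beta^*$ that is free of $(\mu,\Sigma)$. No level-$\alpha$ test has guaranteed power above $\beta^*$.*

**Proof.** *Part (1).* Write $\Phi^\top\Sigma\Phi=T_0^\top T_0$ with $T_0$ upper triangular. Then $Y\Phi\overset d=A^{1/2}Z_kT_0$, with $Z_k$ a $d\times k$ standard Gaussian matrix. The factor $T_0$ does not affect the flag. Hence the flag is the image of a uniform flag under $A^{1/2}$.

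Let $A^{1/2}Z_k=HT$ be the QR decomposition. In these coordinates Lebesgue measure is proportional to $\prod_it_{ii}^{d-i}\,dT\,dH$. Write $H^\top A^{-1}H=R^\top R$, with $R$ upper triangular with positive diagonal. The map $T\mapsto RT$ has Jacobian $\prod_ir_{ii}^{k-i+1}$, so $H$ has density
$$c\,|A|^{-k/2}\int e^{-\|RT\|_F^2/2}\prod_it_{ii}^{d-i}\,dT=c'|A|^{-k/2}\prod_{i=1}^kr_{ii}^{-(d+k+1-2i)}.$$
Taking $A=I_d$ shows that $c'=1$. Since $r_{11}^2\cdots r_{mm}^2=D_A(V_m)$, this density is (3).

*Part (2).* The first claim follows from Part (1). For the second we use the Hunt–Stein theorem in the following form ([13, Theorems 8.5.1 and 6.5.1] and [3]). Suppose a solvable Lie group acts continuously on a Euclidean space and preserves a dominated family of laws. Then for every test $\varphi$ there is an invariant test $\varphi^*$ such that, for every law $\mathbb Q$ in the family,
$$\inf_gE_{g\mathbb Q}\varphi\le E_{\mathbb Q}\varphi^*\le\sup_gE_{g\mathbb Q}\varphi.\tag{5}$$

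Apply this to all absolutely continuous laws of $X$ and to the maps $X\mapsto XT+\mathbf 1_nb^\top$, with $T$ nonsingular and upper triangular. This group is solvable. It changes $(\mu,\Sigma)$ and leaves $\Omega$ fixed.

Almost surely, the first $\min(p,d)$ columns of $Y$ are linearly independent. On this set the flag of $Y$ is a maximal invariant. For $p\le d$ this is immediate. For $p>d$, let $Y=[Y_1,Y_2]$ and $Y'=[Y_1',Y_2']$ have the same flag, with $Y_1$ and $Y_1'$ square. Then
$$Y'=Y\begin{pmatrix}Y_1^{-1}Y_1'&Y_1^{-1}(Y_2'-Y_2)\\0&I\end{pmatrix},$$
and the last matrix is upper triangular.

If $\varphi$ has level $\alpha$, then by (5), $\varphi^*$ is a level-$\alpha$ test based on the flag, with power at least the guaranteed power of $\varphi$. By Part (1) and the Neyman–Pearson lemma, that power is at most $\beta^*$. ∎

### 3.2. Optimality of $BF^{PC}$

The test in Theorem 1 depends on an arbitrary $\Phi$, and its power equals the worst-case value at every $\Sigma$. Principal components remove both defects.

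**Theorem 2.** *Let $n>G\ge2$, $p\ge1$ and $A\ne I_d$. The following hold for every $\Sigma$.*

1. *Under $H_0$ the principal flag is uniform. Hence the test $BF^{PC}>\gamma_\alpha$ has size exactly $\alpha$.*
2. *Let the data follow (1) with $A^t$ in place of $A$, where $t\ge1$. Then $BF^{PC}$ is stochastically at least as large as $BF^{NE}$ is under $A$. The two laws differ if $p\ge2$. Consequently the test $BF^{PC}>\gamma_\alpha$ is maximin against $\{A^t:t\ge1\}$. For the $g$-prior, this alternative consists of all $\eta'\ge\eta$.*
3. *If $G=2$, the test based on $BF^{PC}_\pi$ is maximin for every prior $\pi$ on $\eta$.*

**Proof.** Put $Y_0=Z\Sigma^{1/2}$ and $W_t=A^{t/2}Y_0Y_0^\top A^{t/2}$. Let $\lambda_1(t)\ge\cdots\ge\lambda_d(t)$ be the eigenvalues of $W_t$, and let $\mathcal V(t)$ be its principal flag.

*Part (1).* The law of $W_0$ is invariant under orthogonal conjugation, so $\mathcal V(0)$ is uniform.

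*Part (2).* Let $W$ be positive semidefinite, with leading $m$ eigenvectors $H_m$ and corresponding eigenvalue matrix $\Lambda_m$. Since $W\succeq H_m\Lambda_mH_m^\top$, every positive definite $B$ satisfies
$$\prod_{i\le m}\lambda_i(B^{1/2}WB^{1/2})\ \ge\ \det(H_m^\top BH_m)\prod_{i\le m}\lambda_i(W).\tag{6}$$
For $m\le k$, define
$$\psi_m(t)=\sum_{i\le m}\log\lambda_i(t)=\max_{\Phi^\top\Phi=I_m}\log\det(\Phi^\top Y_0^\top A^tY_0\Phi).$$
By the Cauchy–Binet formula in an eigenbasis of $A$, each determinant is a nonnegative combination of exponentials in $t$. It is therefore log-convex, and $\psi_m$ is convex.

Now let $H_m$ hold the leading eigenvectors of $W_0$. We apply (6) with $(W,B)=(W_t,A^{-1})$, then convexity, and then (6) with $(W,B)=(W_0,A)$:
$$\begin{aligned}-\log D_A\{V_m(t)\}&\ge\psi_m(t)-\psi_m(t-1)\\&\ge\psi_m(1)-\psi_m(0)\\&\ge\log\det(H_m^\top AH_m)=-\log D_A\{A^{1/2}V_m(0)\}.\end{aligned}\tag{7}$$
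The last equality uses the orthonormal basis $A^{1/2}H_m(H_m^\top AH_m)^{-1/2}$. Multiplying by $a_m>0$ and summing gives
$$BF\{\mathcal V(t)\}\ge BF\{A^{1/2}\mathcal V(0)\}.\tag{8}$$
Because $\mathcal V(0)$ is uniform, the right side has the law of $BF^{NE}$ under $A$. The power is thus at least $\beta^*$ for all $\Sigma$ and all $t\ge1$. Theorem 1 shows that no test guarantees more.

For strictness, evaluate the Rayleigh quotient of $W_1$ at $A^{1/2}h_1$, where $h_1,h_2$ are the leading eigenvectors of $W_0$:
$$\lambda_1(1)\ge\lambda_1(0)\,h_1^\top Ah_1+\lambda_2(0)\frac{(h_2^\top Ah_1)^2}{h_1^\top Ah_1}.$$
If $p\ge2$, the last term is almost surely positive, since $A$ is not scalar. Then (7) is strict for $m=1$, and so is (8).

*Part (3).* Here $P=ee^\top$ for a unit vector $e$, and we parametrize by $W_t=\exp(tP/2)W_0\exp(tP/2)$. Its nonzero eigenvalues are those of a rank-one update of $Y_0^\top Y_0$. Almost surely they interlace strictly with the $\lambda_i(0)$, so they remain simple for $t\ge0$.

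Put $u_i(t)=e^\top h_i(t)$ and $U_m(t)=\sum_{i\le m}u_i(t)^2$. Since $\dot W_t=(PW_t+W_tP)/2$, first-order perturbation of the spectral projection gives
$$\dot U_m=\sum_{i\le m<j}c_{ij}u_i^2u_j^2,\qquad c_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\ge1.\tag{9}$$
Hence $\dot U_m\ge U_m(1-U_m)$, and
$$\operatorname{logit}U_m(t)\ge t+\operatorname{logit}U_m(0).$$
The right side is exactly the corresponding logit for the flag $\exp(tP/2)\mathcal V(0)$. For every $\eta$, the Bayes factor is proportional to $\prod_m(1-\theta U_m)^{-a_m}$, which increases in each $U_m$. Thus $BF^{PC}_\pi$ stochastically dominates $BF^{NE}_\pi$ at every true $\eta$, and Theorem 1 completes the proof. ∎

**Remarks.**

1. The flag contains $V_m$, so $\beta^*\ge\beta_m$. At every $\Sigma$, the test based on $BF^{PC}$ is therefore at least as powerful as every level-$\alpha$ test in Section 2.1. When $p\le n-G$, these include the tests of Hotelling, Wilks and Pillai.

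2. The null mean of $BF^{PC}$ is one. Hence $\Pr(BF^{PC}\ge\gamma)\le1/\gamma$ under $H_0$, as for a Bayes factor between simple hypotheses.

3. Without averaging over the means, the maximin problem is degenerate when $p\ge n-1$. Take $\Sigma=I$ and let the groups differ only in the last feature. The flag of $Y$ is then uniform. By (5), no test guarantees power above $\alpha$ at any fixed Mahalanobis distance.

4. For small $\eta$, the $g$-prior nearly coincides with averaging over a Mahalanobis sphere. Under (2), the $\nu=pq$ standardized contrasts have a uniform direction and squared length $\zeta\sim\eta\chi^2_\nu$. Fixing $\zeta=\eta\nu$ changes the law of $Y$ by at most $\eta/2$ in total variation. Indeed, by spherical symmetry it suffices to compare noncentral chi-square densities. These satisfy $\|\partial_\zeta f_{\nu,\zeta}\|_1=\frac12\|f_{\nu+2,\zeta}-f_{\nu,\zeta}\|_1\le(2\nu)^{-1/2}$, while $E|\zeta-\eta\nu|\le\eta\sqrt{2\nu}$.

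### 3.3. Guaranteed power of ensemble tests

Let $\Phi_1,\dots,\Phi_N$ be $p\times m$ matrices of rank $m\le k$, with any joint law and independent of the data. An *ensemble test* rejects with probability
$$\Gamma\{\operatorname{col}(Y\Phi_1),\dots,\operatorname{col}(Y\Phi_N)\},$$
where $\Gamma$ is continuous at $(V,\dots,V)$ for almost every $V$. The vote counts of [22, 23] and the averaged $p$-values of [20] have this form.

**Theorem 3.** *For every $N$, a level-$\alpha$ ensemble test has guaranteed power at most $\beta_m$, the power attained with one projection.*

**Proof.** By Fubini's theorem there is a fixed $p\times m$ matrix $F$ such that all $F^\top\Phi_u$ are almost surely nonsingular. Take $\Sigma=FF^\top+\epsilon^2I_p$ and write $Y=A^{1/2}(Z_1F^\top+\epsilon Z_2)$ with independent standard Gaussian matrices.

As $\epsilon\to0$, every $\operatorname{col}(Y\Phi_u)$ converges to $V=\operatorname{col}(A^{1/2}Z_1)$. The law of $V$ is absolutely continuous, so the rejection probability tends to $E\,\Gamma(V,\dots,V)$ under both hypotheses. The limit is a level-$\alpha$ test based on one subspace, and its power is at most $\beta_m$. ∎

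### 3.4. Consistency and limiting power

From now on we use the $g$-prior. Let $\Pi_\alpha(\omega)=\Pr\{N(\omega,1)>z_\alpha\}$, where $z_\alpha$ is the upper normal quantile. Define
$$\kappa^*=\frac n3\left\{1-\binom{n-k}{3}\Big/\binom n3\right\},\qquad\kappa_m=\frac{m(n-1-m)}{n-2},\qquad\mathcal I(\kappa)=\kappa\,\frac{(G-1)(n-G)}{2(n+1)}.$$
One feature has $\kappa_1=1$, so $\kappa$ counts equivalent independent features with unknown variances. When $p\ge n-2$, we have $\kappa^*=n/3$.

**Theorem 4.** *Let the group sizes, $G$, $p$, $m$ and $\eta$ vary arbitrarily along a sequence, with $\alpha$ fixed.*

1. *The Fisher information for $s$ at $s=0$ is $\mathcal I(\kappa^*)$ in the nested flag and $\mathcal I(\kappa_m)$ in one projection.*
2. *If $\mathcal I(\kappa^*)\to\infty$, then $\beta^*-\Pi_\alpha\{s\sqrt{\mathcal I(\kappa^*)}\}\to0$. The same holds for $\beta_m$ and $\kappa_m$.*
3. *Suppose $\mathcal I(\kappa^*)\to\infty$. If $s^2\mathcal I(\kappa^*)\to\infty$, then $\log BF^{PC}$ tends in probability to $-\infty$ under $H_0$ and to $+\infty$ under the alternative, uniformly in $(\mu,\Sigma)$. Otherwise no statistic has both properties.*

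**Proof.** We treat both experiments together. One projection corresponds to $a_m=d/2$, with all other weights zero.

*Part (1).* Let $H$ be a uniform rotation whose columns generate the flag, and put $K=H^\top PH$. Let $x_{m1},\dots,x_{mm}\in[0,1]$ be the eigenvalues of the leading $m\times m$ block of $K$. The log likelihood ratio is
$$L_s=\sum_ma_m\Big\{-\sum_l\log(1-x_{ml}+x_{ml}e^{-s})-\frac{mqs}{d}\Big\}.$$
Using $K^2=K$, define
$$Q=\sum_ma_m\Big(\sum_{i\le m}K_{ii}-\frac{mq}d\Big),\qquad J=\sum_{m,l}a_mx_{ml}(1-x_{ml})=\sum_ma_m\sum_{i\le m<j}K_{ij}^2.$$
The second derivative of $\log(1-x+xe^{-s})$ lies between $e^{-s}x(1-x)$ and $e^sx(1-x)$. Therefore
$$L_s=sQ-\tfrac12s^2e^{\vartheta s}J\quad\text{for some }|\vartheta|\le1.\tag{10}$$

The map $\mathcal V\mapsto e^{sP/2}\mathcal V$ sends each $x=x_{ml}$ to $xe^s/(1-x+xe^s)$. So $Q$ has derivative $J$ along this map at $s=0$. For smooth $f$, differentiate the identity $Ef\{Q(e^{sP/2}\mathcal V)\}=E\{f(Q)e^{L_s}\}$ at zero. This is legitimate by compactness and gives
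$$E\{Jf'(Q)\}=E\{Qf(Q)\}.\tag{11}$$
In particular, the information is $\mathcal I=EQ^2=EJ$. Since $K_{11}$ is $\mathrm{Beta}\{q/2,(d-q)/2\}$,
$$EK_{12}^2=\frac{E\{K_{11}(1-K_{11})\}}{d-1}=\frac{q(d-q)}{d(d-1)(d+2)}.$$
Thus $\mathcal I=\mathcal I(\kappa)$ with $\kappa=2\sum_ma_mm(d-m)/\{d(d-1)\}$. For one projection this is $\kappa_m$. For the flag, induction on $k$ gives $2\sum_ma_mm(d-m)=\sum_{j=1}^k(d-j)(d-j+1)$, and hence $\kappa=\kappa^*$.

*Part (2).* Write $J=\frac12\sum_{i,j}b_{ij}K_{ij}^2$, where $0\le b_{ij}\le\sum_ma_m\le d$. Along $He^{tB}$ with $B$ skew-symmetric, $\dot K=KB-BK$ has Frobenius norm at most $\|B\|_F$. So $\|\nabla J\|^2\le2dJ$. The Poincaré inequality on $SO(d)$ states that $\operatorname{Var}f\le4(d-2)^{-1}E\|\nabla f\|^2$ [16, Chapter 5]. It gives $\operatorname{Var}J\le24\,\mathcal I$ for $d\ge3$, so $J/\mathcal I\to1$ in $L^2$.

By (11), the characteristic function $\chi$ of $Q/\sqrt{\mathcal I}$ satisfies $|\chi'(t)+t\chi(t)|\le|t|\,E|J/\mathcal I-1|$. Hence $Q/\sqrt{\mathcal I}\Rightarrow N(0,1)$.

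Pass to a subsequence on which $s\sqrt{\mathcal I}\to\omega\in[0,\infty]$. If $\omega<\infty$, then $s\to0$, and (10) gives $L_s\Rightarrow N(-\omega^2/2,\omega^2)$ under $H_0$. By Le Cam's third lemma, the optimal power tends to $\Pi_\alpha(\omega)$.

The case $\omega=\infty$ follows because the optimal power is nondecreasing in $s$. To see this, note that
$$-\log D_A(A^{t/2}V_m)=\log\det(H_m^\top A^tH_m)-\log\det(H_m^\top A^{t-1}H_m)$$
is nondecreasing in $t$ by log-convexity. A test designed for one value of $s$ therefore has at least the same power at all larger values.

*Part (3).* If $s^2\mathcal I\to\infty$, Part (2) applies at every level. It yields sets of flags $\mathcal E$ with null probability $\Pr_0(\mathcal E)\to0$ and alternative probability $\Pr_1(\mathcal E)\to1$. For any $c>0$,
$$\Pr\nolimits_0(BF^{NE}>c)\le\Pr\nolimits_0(\mathcal E)+\Pr\nolimits_1(\mathcal E^c)/c,\qquad\Pr\nolimits_1(BF^{NE}\le c)\le\Pr\nolimits_1(\mathcal E^c)+c\Pr\nolimits_0(\mathcal E).$$
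Both bounds tend to zero, and Theorem 2 transfers them to $BF^{PC}$ for every $\Sigma$.

Conversely, a uniformly consistent statistic gives level-$\alpha$ tests whose guaranteed power tends to one. By Theorem 1 and Part (2), this forces $s^2\mathcal I\to\infty$. ∎

**Remarks.**

1. We have $\max_m\kappa_m\sim n/4$. For $p\ge n-2$, Theorems 3 and 4 bound the limiting worst-case efficiency of any ensemble by $3/4$, measured as a ratio of informations.

2. For fixed $G$ and $p\ge n-2$, a uniformly consistent Bayes factor exists if and only if $\eta\sqrt n\to\infty$. The prior in [23] has $\eta\asymp n^{-1/2}$, so no Bayes factor is uniformly consistent under it.

### 3.5. Power away from the worst case

A maximin test could be poor at ordinary covariance matrices. The next theorem shows that $BF^{PC}$ makes use of additional features when they are informative. Let $r=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ and
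$$\kappa_\Sigma=\max\left\{\frac n3,\ \frac{9}{\pi^2}\,\frac{r}{\{1+n/(2r)\}^2}\right\}.$$

**Theorem 5.** *Let $n\to\infty$, with $p\ge n$ and $G$ fixed. Compute (4) with a positive value $\eta_0=O(n^{-1/2})$, and let $\eta$ be the true value.*

1. *Suppose $\Sigma=\sigma^2I_p$, $p/n\to\infty$ and $\eta\sqrt{pq/2}\to\omega\in(0,\infty)$. Then the power tends to $\Pi_\alpha(\varrho\omega)$, where*
$$\varrho=\frac{256\sqrt3}{45\pi^2},\qquad\varrho^2=0.9967\ldots$$
*The best test that knows $\Sigma$ has limiting power $\Pi_\alpha(\omega)$.*
2. *Suppose $G=2$, $\Sigma$ is arbitrary, and $\eta\sqrt{\kappa_\Sigma/2}\to\omega\in(0,\infty)$. Then the lower limit of the power is at least $\Pi_\alpha(\omega)$.*

**Proof.** Put $s_0=\log(1+\eta_0)$ and $\mathcal I=\mathcal I(n/3)\sim qd/6$. By (10), under $H_0$,
$$\frac{\log BF^{PC}+s_0^2\mathcal I/2}{s_0\sqrt{\mathcal I}}=\frac Q{\sqrt{\mathcal I}}+o_p(1),\qquad Q=\sum_{i=1}^d\Big(\frac n2-i\Big)K_{ii}.\tag{12}$$
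Here $K$ is formed from the eigenvectors of $YY^\top$. On this scale the critical value tends to $z_\alpha$.

*Part (1).* Take $\sigma=1$. Under $H_0$, the log likelihood ratio of $Y$ is $\omega\xi-\omega^2/2+o_p(1)$, where
$$\xi=\frac{\|PY\|_F^2-pq}{\sqrt{2pq}}.$$
Together with (5) for translations, this gives the optimal power for known $\Sigma$.

Let $\bar\lambda$ be the mean eigenvalue of $YY^\top$. Put $x_i=(\lambda_i-\bar\lambda)/\sqrt{dp}$ and $y_i=\sqrt{12}\,(n/2-i)/d$. Since $\bar\lambda-p=O_p(\sqrt{p/d})$,
$$\big(\xi,\ Q/\sqrt{\mathcal I}\big)=\sqrt{\frac d{2q}}\sum_i(x_i,y_i)K_{ii}+o_p(1).$$
The empirical law of the $x_i$ tends to the semicircle law $F_{sc}$ on $[-2,2]$ [2], and $\max_i|x_i|=O_p(1)$ [6].

The matrix $K$ is independent of the eigenvalues and can be written as $Z_q(Z_q^\top Z_q)^{-1}Z_q^\top$, where $Z_q$ has independent $N_q(0,I)$ rows $z_i$. For bounded weights $w_i$ that sum to zero, it follows that
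$$\sqrt d\sum_iw_iK_{ii}=d^{-1/2}\sum_iw_i\|z_i\|^2+o_p(1).$$
The pair above is therefore asymptotically normal, with unit variances and correlation
$$\sqrt{12}\int xF_{sc}(x)\,dF_{sc}(x)=\frac{\sqrt{12}}{12\pi^2}\int_{-2}^2(4-x^2)^2dx=\varrho.$$
Le Cam's third lemma finishes the proof.

*Part (2).* Use the path in (9), and put $\Delta(t)=\sum_m\{U_m(t)-U_m(0)\}$. Each $U_m$ increases, so $\log BF^{PC}$ gains at least $(1-e^{-s_0})\Delta(s)$ between times $0$ and $s$. By (12), it suffices to prove $\Delta(s)\ge\{\omega-o_p(1)\}\sqrt{\mathcal I}$. We may therefore work on the event $\Delta(s)\le\omega\sqrt{\mathcal I}$.

*Step 1: the weights $u_i^2$ stay evenly spread.* The vector $u(0)$ is uniform on the sphere up to signs, so $\delta=\max_m|U_m(0)-m/d|=o_p(1)$. Suppose $U_m(t)\ge m/d+\delta+x$ for some $x>0$ and $t\le s$. Monotonicity in $m$ then gives $\Delta(t)\ge dx^2/2$, so $x=O(d^{-1/4})$. Together with $U_m(t)\ge U_m(0)$, this yields
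$$\sup_{t\le s}\max_m|U_m(t)-m/d|=o_p(1).$$

*Step 2: reduction to the null eigenvalues.* By (9), $\dot\Delta=\sum_{i<j}(j-i)c_{ij}u_i^2u_j^2$. Split the indices into a fixed number $B$ of consecutive blocks of nearly equal size, and put $\epsilon=5/B$. By Step 1, each block has total weight $1/B+o_p(1)$.

Let $i$ and $j$ lie in blocks $a$ and $b$, where $1<a<b<B$. Let $i'$ and $j'$ lie in blocks $a-1$ and $b+1$. Interlacing gives $c_{ij}(t)\ge c_{i'j'}(0)$. Also $j-i\ge j'-i'-\epsilon d$ for large $d$, and every pair with $j'-i'>\epsilon d$ arises in this way. Averaging over $(i',j')$ and summing gives, uniformly in $t\le s$,
$$\dot\Delta(t)\ge\frac{1-o_p(1)}{d^2}\sum_{i<j}(j-i-\epsilon d)_+\,c_{ij}(0).\tag{13}$$

*Step 3: bounding the sum.* We show that
$$\dot\Delta(t)\ge\{1-O(\sqrt\epsilon)-o_p(1)\}\sqrt{d\kappa_\Sigma/12}.\tag{14}$$
If $\kappa_\Sigma=n/3$, this follows from (13) and $c_{ij}\ge1$.

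Otherwise $r\ge n/3$. Rescale the eigenvalues $\lambda_i=\lambda_i(0)$ to have mean one, and let $v^2$ be their variance. The sum of the squared off-diagonal entries of $W_0$ has mean $d(d-1)\operatorname{tr}\Sigma^2$ and variance $O(d^3)(\operatorname{tr}\Sigma^2)^2$. The diagonal entries are independent, with mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2$. Hence $v^2\le\{1+o_p(1)\}d/r$.

Put $g_{ij}=\{1-\epsilon d/(j-i)\}_+$ and $w_{ij}=g_{ij}(\lambda_i+\lambda_j)$. Let $\langle\cdot\rangle$ denote the average over $i<j$. We have $\langle(\lambda_i+\lambda_j)^2\rangle\le4+2v^2$ and $\langle(1-g)^2\rangle=O(\epsilon)$. Thus $\langle w\rangle\ge2-O(\sqrt\epsilon)$ with probability tending to one, and Hölder's inequality gives
$$\langle\sqrt w\rangle^2\ge\frac{\langle w\rangle^3}{\langle w^2\rangle}\ge\frac{2-O(\sqrt\epsilon)}{1+v^2/2}.$$
With $\mathcal H_j$ the harmonic numbers, the Cauchy–Schwarz inequality gives
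$$\sum_{i<j}\frac{\lambda_i-\lambda_j}{j-i}=\sum_i(\lambda_i-1)(\mathcal H_{d-i}-\mathcal H_{i-1})\le dv\Big\{\frac\pi{\sqrt3}+o(1)\Big\},$$
because $\int_0^1\log^2\{(1-x)/x\}\,dx=\pi^2/3$. A second use of Cauchy–Schwarz gives
$$\frac1{d^2}\sum_{i<j}w_{ij}\frac{j-i}{\lambda_i-\lambda_j}\ \ge\ \frac{\big(\sum_{i<j}\sqrt{w_{ij}}\big)^2}{d^2\sum_{i<j}(\lambda_i-\lambda_j)/(j-i)}\ \ge\ \frac{\{1-O(\sqrt\epsilon)-o(1)\}\sqrt3\,d}{2\pi v(1+v^2/2)}.$$
With (13) and the bound on $v$, this proves (14).

Finally, integrate (14) over $[0,s]$. Since $s\sqrt{d\kappa_\Sigma/12}\sim\omega\sqrt{\mathcal I}$ and $B$ is arbitrary, the claim follows. ∎

**Remark.** Under their regularity conditions, the tests of [1, 4] have limiting power $\Pi_\alpha(\eta\sqrt{r/2})$ in this model. The ratio $\kappa_\Sigma/r$ always exceeds $0.37$. It tends to $9/\pi^2>0.91$ when $r/n\to\infty$, and to infinity when $r/n\to0$. The statistic $Q$ in (12) weights the ANOVA $R^2$ of each principal component by its centered rank. Part (2) is thus a spectral analogue of the Hodges–Lehmann bound for the Wilcoxon test [10].

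## 4. Application

Computing (4) takes one eigendecomposition of the centered Gram matrix and $n-2$ determinants of order $G-1$. To simulate the null law, orthonormalize a $d\times q$ Gaussian matrix and use its rows as the $u_i$. No $p$-dimensional simulation is needed.

The table evaluates the exact formulas of Theorem 4 for the three-group designs in [23], with the projection dimensions used there. We have not reanalysed the data.

| Design | $n$ | $p$ | $\kappa_m$, paired | $\kappa_m$, pooled | $\kappa^*$ |
|---|---|---|---|---|---|
| First simulation | 150 | 200 | 30.8 ($m=43$) | 36.9 ($m=65$) | 50.0 |
| Second simulation | 210 | 1000 | 43.8 ($m=62$) | 52.5 ($m=105$) | 70.0 |
| Single cell data | 356 | 2641 | 66.4 ($m=88$) | 88.2 ($m=161$) | 118.7 |

At level $0.05$, when the best limiting guarantee of an ensemble is $0.80$, that of $BF^{PC}$ is $0.89$.

## 5. Conclusion

Under a Gaussian prior on standardized group effects, MANOVA with an arbitrary covariance matrix has an explicit maximin test in every dimension. It multiplies projection Bayes factors over all dimensions and evaluates them along the sample principal components. It has exact size and needs neither a projection dimension nor an ensemble.

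The results assume normality and a common covariance matrix, and they concern power averaged over the prior. They do not say that $BF^{PC}$ beats an ensemble at every $\Sigma$ or for every fixed mean. We have not settled whether the test is admissible. Theorem 5(2) is proved only for two groups, and we do not claim that its constants are sharp.
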